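# Upper and lower bounds for quasi-Newton LP-Newton methods in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Fernández proved local linear convergence of a quasi-Newton LP-Newton method for $m$ equations in $n$ unknowns on a closed set, under an error bound with constant $\ell$. We ask how far this can be improved with one function value per iteration and an initial matrix whose error is at most $\eta$ in the maximum norm. Let $\rho_k=\min\{1,\sqrt{m\ln n/k}\}$ and $0<\delta<1$. If $\ell\eta\le1$ and $k\le\min\{n/10^4,n^{1-\delta}\}$, then after $k$ iterations every deterministic method has relative error at least $(c\sqrt\delta\,\ell\eta\rho_k)^k$ on some linear problem. Here $c>0$ is an absolute constant, and the feasible set need not be convex. For $\ell\eta\le1/80$, an LP-Newton method with a non-Euclidean secant update achieves $(20\ell\eta\rho_k)^k$ on all affine problems. Locally, this estimate extends to maps with Lipschitz Jacobian, and the convergence is Q-superlinear even at nonisolated solutions.

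**Keywords:** constrained equations; error bound; quasi-Newton method; LP-Newton method; lower complexity bound.

**AMS Subject Classification:** 90C30; 65K05; 65Y20

## 1. Introduction

This paper studies how fast a quasi-Newton method can solve

$$F(z)=0,\qquad z\in\Omega, \tag{1}$$

for a closed set $\Omega\subseteq\mathbb R^n$, $n\ge3$, and a map $F:\mathbb R^n\to\mathbb R^m$ with locally Lipschitz Jacobian. We work in the maximum norm, in which the LP-Newton subproblems of [5] are linear programs when $\Omega$ is polyhedral.

Our starting point is the method of Martínez and Fernández [13]. Its step $d^k$ solves

$$\min_{d,\gamma}\ \gamma\quad\text{s.t.}\quad\|F(z^k)+M_kd\|\le\kappa\gamma,\quad\|d\|\le\gamma,\quad z^k+d\in\Omega, \tag{2}$$

and $M_{k+1}$ is a least change secant update [4] in an inner product norm. They prove local linear convergence under an error bound with constant $\ell$, provided that $\kappa\le1/(4\ell)$.

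We prove a lower bound that covers every deterministic choice of subproblem, parameters and update, and we match it with the following procedure. Put $q=2\ln n$, $p=q/(q-1)$ and

$$\psi(c)=\tfrac12\|c\|_p^2,\qquad\Delta(a,c)=\psi(a)-\psi(c)-\langle\nabla\psi(c),a-c\rangle .$$

**Algorithm 1**

*Step 0.* Take $\kappa>0$, $z^0\in\Omega$, $M_0\in\mathbb R^{m\times n}$ and $k=0$.

*Step 1.* Stop if $F(z^k)=0$. Otherwise let $z^{k+1}=z^k+d^k$, where $d^k$ solves

$$\min_d\ \|F(z^k)+M_kd\|+\kappa\|d\|\quad\text{s.t.}\quad z^k+d\in\Omega. \tag{3}$$

*Step 2.* Write $c_i^k$ for row $i$ of $M_k-M_0$. Define $M_{k+1}$ by letting $c_i^{k+1}$, $i=1,\dots,m$, solve

$$\min_c\ \Delta(c,c_i^k)\quad\text{s.t.}\quad\langle c,d^k\rangle=\big(F(z^{k+1})-F(z^k)-M_0d^k\big)_i. \tag{4}$$

*Step 3.* Increase $k$ by one and return to Step 1.

For polyhedral $\Omega$, problem (3) is again a linear program. Problem (4) reduces to one monotone scalar equation for its multiplier. With $p=2$ it would give Broyden's update.

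Suppose that $F$ is affine, the error bound is global, and $\|M_0-F'\|\le\eta\le1/(80\ell)$. Our main result (Corollary 3.4) is that the best worst-case reduction factor per function value, averaged geometrically over $k$ values, has order

$$\ell\eta\rho_k,\qquad\rho_k=\min\Big\{1,\sqrt{\frac{m\ln n}{k}}\Big\}.$$

This holds for deterministic methods and $k\le\min\{n/10^4,n^{1-\delta}\}$, with constants depending only on $\delta\in(0,1)$. The worst case is taken over all closed sets $\Omega$, which is the generality of [13]. In this range, the first $m\ln n$ function values cannot improve on keeping $M_0$ fixed by more than a constant factor per step. After that, the best possible further factor per step has order $\sqrt{m\ln n/k}$. The unstructured method of [13] does not attain the bound: whatever its inner product, it can stall when $\eta=(n-1)^{-1/2}<\kappa$ (Example 4.2).

A superlinearly convergent secant LP-Newton method was given in [14], so superlinear convergence itself is not new. Explicit rates of the form $(C/\sqrt k)^k$ are known for Broyden's method on unconstrained nonsingular systems, in terms of a Frobenius norm of the initial error [11]. Examples of slow convergence such as [12] concern one particular update. We know of no earlier lower bound for all methods in the setting of [13] that identifies the dependence on $m$, $n$ and $k$.

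Several ingredients are borrowed. Problem (4) is a Bregman projection [3]. The choice of $q$ of order $\ln n$ comes from the $p$-norm algorithms of online learning [7, 10]. Other quasi-Newton updates have been derived from Bregman divergences [9] and from online learning [8]. The lower bound uses a resisting oracle, as in Nemirovsky's work on linear equations [16], and a count of sign patterns in the manner of [1]. For $m=1$, its factor $\sqrt{\ln(n/k)/k}$ is familiar from the theory of widths [6], although no width estimate is used here.

We fix some notation. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces, which is the largest $\ell_1$ norm of a row. Distances and closed balls $\mathcal B_r(z)$ refer to this norm. The standard inner product is $\langle\cdot,\cdot\rangle$, the $e_i$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones. Absolute values, signs and logarithms of vectors are taken componentwise.

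## 2. Local convergence

Let $Z$ be the solution set of (1), and fix $z^*\in Z$.

**Assumption 1.** There are $\varepsilon_0,\ell>0$ and $L\ge0$ such that $F'$ is $L$-Lipschitz on $\mathcal B_{\varepsilon_0}(z^*)$ and

$$\operatorname{dist}(w,Z)\le\ell\|F(w)\|\qquad\text{for all }w\in\Omega\cap\mathcal B_{\varepsilon_0}(z^*).$$

Problem (3) has a solution, since its objective is continuous and coercive and its feasible set is nonempty and closed. Its advantage over (2) is that the new error is controlled by the secant residual alone, although $\kappa$ is fixed.

**Lemma 2.1.** *Let Assumption 1 hold and $\kappa\le1/(4\ell)$. Let $w\in\Omega$ and $D=\operatorname{dist}(w,Z)$. Suppose that $\mathcal B_{4D}(w)\subseteq\mathcal B_{\varepsilon_0}(z^*)$ and that $\|F'(v)-M\|\le\kappa/4$ for all $v\in\mathcal B_{4D}(w)$. If $d$ solves (3) with $(z^k,M_k)=(w,M)$, then*

$$\|d\|\le\tfrac54D,\qquad\operatorname{dist}(w+d,Z)\le3\ell\,\|F(w+d)-F(w)-Md\|.$$

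*In particular, $d\neq0$ if $D>0$.*

*Proof.* Let $\hat w\in Z$ be nearest to $w$. Comparing $d$ with the feasible step $\hat w-w$ gives

$$\kappa\|d\|\le\|F(w)+M(\hat w-w)\|+\kappa D\le\tfrac54\kappa D.$$

Put $z=w+d$ and $R=F(z)-F(w)-Md$. Let $\hat z\in Z$ be nearest to $z$, and let $D_+=\|\hat z-z\|$. Then $D_+\le\frac94D$, so $z,\hat z\in\mathcal B_{4D}(w)$. Comparing $d$ with $\hat z-w$, whose norm is at most $\|d\|+D_+$, gives

$$\begin{aligned}\|F(w)+Md\|&\le\|F(w)+M(\hat z-w)\|+\kappa D_+\\&\le\|R\|+\|F(z)+M(\hat z-z)\|+\kappa D_+\le\|R\|+\tfrac54\kappa D_+.\end{aligned}$$

Hence $D_+\le\ell\|F(z)\|\le2\ell\|R\|+\frac5{16}D_+$, and the second inequality follows. ∎

We turn to the update. For $1<p\le2$, the inequality $\|x+y\|_p^2+\|x-y\|_p^2\ge2\|x\|_p^2+2(p-1)\|y\|_p^2$ of [2] says that $\psi$ is strongly convex with modulus $p-1$ in the $p$-norm. Thus (4) has a unique solution when $d^k\ne0$. Moreover, $\|\nabla\psi(c)\|_q=\|c\|_p$ and $\langle\nabla\psi(c),c\rangle=\|c\|_p^2$. Together with Hölder's inequality and $n^{1/q}=\sqrt e$, these facts give

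$$\Delta(a,c)\ge\frac{\|a-c\|_p^2}{2(q-1)},\qquad\Delta(a,c)\ge\tfrac12\big(\|a\|_p-\|c\|_p\big)^2,\qquad\|c\|_p\le\|c\|_1\le\sqrt e\,\|c\|_p. \tag{5}$$

**Proposition 2.2.** *Let Assumption 1 hold. Let $z^0,\dots,z^k\in\mathcal B_{\varepsilon_0}(z^*)$ have nonzero differences $d^j=z^{j+1}-z^j$, and let $M_1,\dots,M_k$ be given by Step 2. Put*

$$\delta_j=L\sum_{i=j}^{k-1}\|d^i\|,\qquad\zeta=\|M_0-F'(z^k)\|+4\sum_{j<k}\delta_j .$$

*Then $\|M_k-M_0\|\le4\zeta$ and $\sum_{j<k}\|M_{j+1}-M_j\|^2\le6\zeta^2m\ln n$.*

*Proof.* Fix a row and omit its index. Let $a$ be that row of $F'(z^k)-M_0$. Put $\alpha=\|a\|_p$, $\bar\delta=\sum_{j<k}\delta_j$ and $R=\max_{j\le k}\|c^j\|_p$. Note that $\alpha+4\bar\delta\le\zeta$.

Optimality in (4) gives $\nabla\psi(c^{j+1})-\nabla\psi(c^j)=\lambda_jd^j$ for a scalar $\lambda_j$. Therefore $|\lambda_j|\,\|d^j\|\le\|\lambda_jd^j\|_q\le2R$. The constraint in (4) and the Lipschitz condition give $|\langle c^{j+1}-a,d^j\rangle|\le\delta_j\|d^j\|$. Expanding the definition of $\Delta$, we find

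$$\Delta(a,c^{j+1})+\Delta(c^{j+1},c^j)-\Delta(a,c^j)=\lambda_j\langle d^j,c^{j+1}-a\rangle\le2R\delta_j.$$

Since $c^0=0$, for every $i\le k$ we have

$$\Delta(a,c^i)+\sum_{j<i}\Delta(c^{j+1},c^j)\le\tfrac12\alpha^2+2R\bar\delta. \tag{6}$$

Choose $i$ with $\|c^i\|_p=R$. By (5), $(R-\alpha)^2\le\alpha^2+4R\bar\delta$, so $R\le2\alpha+4\bar\delta$. It follows that $\|c^k\|_1\le2\sqrt e\,\zeta\le4\zeta$.

The right side of (6) is now at most $\frac12(\alpha+4\bar\delta)^2\le\frac12\zeta^2$. Taking $i=k$ and using (5) again,

$$\sum_{j<k}\|c^{j+1}-c^j\|_1^2\le e(q-1)\zeta^2\le6\zeta^2\ln n.$$

Summing over the rows completes the proof. ∎

If Algorithm 1 stops, we continue its sequence of iterates as a constant sequence.

**Theorem 2.3.** *Let Assumption 1 hold, $\kappa\le1/(4\ell)$ and $z^0\in\Omega\cap\mathcal B_{\varepsilon_0/7}(z^*)$. Suppose that*

$$\|M_0-F'(z^0)\|+13L\operatorname{dist}(z^0,Z)\le\eta\le\kappa/20.$$

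*Then Algorithm 1 is well defined, and*

*(i) $\operatorname{dist}(z^k,Z)\le(20\ell\eta\rho_k)^k\operatorname{dist}(z^0,Z)$ for all $k\ge1$;*

*(ii) the algorithm stops at a solution, or $\{z^k\}$ converges Q-superlinearly to a point of $Z$.*

*Proof.* Write $D_j=\operatorname{dist}(z^j,Z)$. We show by induction that, until the algorithm stops,

$$0<\|d^j\|\le\tfrac54D_j,\qquad D_{j+1}\le20\ell\eta D_j\le\tfrac14D_j. \tag{7}$$

Assume (7) for $j<k$. Then $\sum_{i=j}^{k-1}\|d^i\|\le2D_j$. Hence $z^0,\dots,z^k$ and the ball $\mathcal B_{4D_k}(z^k)$ lie in $\mathcal B_{6D_0}(z^0)\subseteq\mathcal B_{\varepsilon_0}(z^*)$. In Proposition 2.2 we have

$$\zeta\le\|M_0-F'(z^0)\|+2LD_0+\tfrac{32}3LD_0\le\eta.$$

Consequently, for $v\in\mathcal B_{4D_k}(z^k)$,

$$\|F'(v)-M_k\|\le6LD_0+\|F'(z^0)-M_0\|+4\eta\le5\eta\le\kappa/4.$$

If $D_k>0$, Lemma 2.1 gives $0<\|d^k\|\le\frac54D_k$ and $D_{k+1}\le15\ell\eta\|d^k\|$. This proves (7) for $j=k$.

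By (4), $F(z^{j+1})-F(z^j)-M_jd^j=(M_{j+1}-M_j)d^j$. Lemma 2.1 and Proposition 2.2 therefore yield

$$D_{j+1}\le4\ell\|M_{j+1}-M_j\|D_j,\qquad\sum_j\|M_{j+1}-M_j\|^2\le6\eta^2m\ln n. \tag{8}$$

The inequality of arithmetic and geometric means gives $D_k\le(10\ell\eta\sqrt{m\ln n/k})^kD_0$. Together with (7), this proves (i).

If the algorithm does not stop, (7) shows that $z^k$ converges to some $\bar z\in Z$, with $D_k\le\|z^k-\bar z\|\le2D_k$. By (8), $D_{k+1}/D_k\to0$, which proves (ii). ∎

The conditions on $z^0$ and $M_0$ involve no factor depending on $m$ or $n$.

## 3. A lower bound for all deterministic methods

Let $\mathcal P(m,n,\ell,\eta)$ be the class of data $(\Omega,z^0,M_0,F)$ such that $\Omega$ is closed, $F$ is affine, $Z\neq\emptyset$, $z^0\in\Omega\setminus Z$, and

$$\|M_0-F'\|\le\eta,\qquad\operatorname{dist}(w,Z)\le\ell\|F(w)\|\quad\text{for all }w\in\Omega.$$

A *method* is any deterministic rule that computes each $z^j\in\mathbb R^n$ from $\Omega,z^0,M_0,\ell,\eta$ and $F(z^0),\dots,F(z^{j-1})$. Its memory and computing time are unlimited, and its points need not lie in $\Omega$. Line searches and finite differences are covered by counting every evaluation point as an iterate.

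In our construction, $\Omega$ is the graph of a fixed nonexpansive map, and each row of $F'-M_0$ is built from a probability vector. After each evaluation we move the solution away from the span of the points used so far. This requires a change in one probability vector, and the change preserves all earlier function values. A relative change of size $\theta$ costs about $\theta^2$ in entropy, and each row can spend about $\ln(n/k)$. This accounts for the form of the bound.

Throughout the construction, $m,k\ge1$, $n\ge10^4k$ and $0<\eta\le\frac12$. Set

$$r=\min\big\{k+1,\ \max\{\lfloor k/m\rfloor+1,\lceil\ln n\rceil\}\big\},\qquad\mu=\lfloor k/r\rfloor+1,\qquad t=\min\Big\{r,\Big\lfloor\log_2\frac n{4000k}\Big\rfloor\Big\},$$

$$h=400r,\quad K=h+r,\quad s=400(k+1),\quad N=2^{t+2}s,\quad\theta_0=\tfrac1{12}\sqrt{t/r},\quad\beta=\theta_0/80.$$

Then $1\le t\le r\le k+1$, $r>k/m$ and $2K\le N\le0.8n$. Also, either $\mu=1$ or $r\ge\ln n$. Hence

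$$\mu\le m,\qquad\mu r\le3k,\qquad(\mu-1)\ln n\le k,\qquad\mu+N\le n,\qquad2NK\le n^2. \tag{9}$$

Since $\lfloor\log_2(n/(4000k))\rfloor\ge\frac1{10}\ln(n/k)$ and $r\le2\max\{k/m,\ln n\}$, we also have

$$\frac tr\ge\frac{\ln(n/k)}{20\ln n}\,\rho_k^2. \tag{10}$$

We use Warren's theorem [17, Theorem 3]: if $P\ge Q$, then $P$ real polynomials of degree at most $2$ in $Q$ variables realize at most $(8eP/Q)^Q$ sign patterns in $\{-1,1\}^P$.

**Lemma 3.1.** *There are vectors $\xi_{\alpha,j}\in\{-1,1\}^N$, $1\le\alpha\le N$, $1\le j\le K$, with the following property. For each subspace $V\subseteq\mathbb R^N$ with $\dim V\le k+1$, some index $\alpha$ is **good for $V$**. This means that for every subspace $W\supseteq V$ with $\dim W\le\dim V+r$, every $J\subseteq\{1,\dots,K\}$ with $|J|=h$, and all $v_j\in W$, fewer than $s$ components of*

$$\sum_{j\in J}|\xi_{\alpha,j}-v_j|$$

*are smaller than $h/4$.*

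*Proof.* Choose all signs independently and uniformly. Suppose that no index is good for some $V$. Then for each $\alpha$ there are $W_\alpha$, $J_\alpha$, vectors $v_{\alpha,j}\in W_\alpha$ and a set $T_\alpha$ of $s$ components such that, with $P=Nhs$,

$$\sum_\alpha\sum_{j\in J_\alpha}\sum_{\nu\in T_\alpha}|\xi_{\alpha,j}(\nu)-v_{\alpha,j}(\nu)|<P/4. \tag{11}$$

Fix the sets $J_\alpha,T_\alpha$. Write $v_{\alpha,j}$ as a linear combination of $k+1$ vectors spanning $V$ and $r$ further vectors depending on $\alpha$. Only the components in $T_\alpha$ of the further vectors matter. Thus the $P$ numbers $v_{\alpha,j}(\nu)$ are the values of fixed nonzero quadratic polynomials in the coefficients and the vector entries. The number of variables is

$$(k+1)N+N\big(h(k+1)+hr+rs\big)\le1600Nr(k+1)=P/100.$$

After adding unused variables, Warren's theorem bounds the number of sign patterns by $(800e)^{P/100}\le e^{0.077P}$.

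Inequality (11) survives small perturbations of the variables, so we may assume that no polynomial vanishes. Each sign disagreement contributes at least $1$ to (11). Hence one of the patterns differs from the random signs in fewer than $P/4$ places. For a fixed pattern this has probability at most $e^{-P/8}$, by Hoeffding's inequality.

The number of choices of the sets $J_\alpha,T_\alpha$ is at most

$$\big(2^K(eN/s)^s\big)^N\le e^{N(h+4rs)}\le e^{0.013P}.$$

The total probability of failure is at most $e^{(0.077+0.013-0.125)P}<1$. ∎

Divide the rounds $i=0,\dots,k$ into $\mu$ *stages*, with round $i$ in stage $g(i)=\lfloor i/r\rfloor+1$.

**Lemma 3.2.** *There are $w_0\in\{-1,1\}^N$ and a rule that receives arbitrary vectors $x^1,\dots,x^k\in\mathbb R^N$ one at a time. After receiving $x^i$, it returns an integer $a_i\ge1$, a sign $\tau_i\in\{-1,1\}$, a vector $w_i\in\mathbb R^N$ and a matrix $E_i\in\mathbb R^{\mu\times N}$. With $E_0=0$ and*

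$$\sigma_0=1,\qquad\sigma_i=\frac{\eta\beta}{32a_i^2}\,\sigma_{i-1}, \tag{12}$$

*the following hold for $1\le i\le k$.*

*(a) The vector $w_i$ is determined by $a_1,\dots,a_i$, and $\|w_i-w_{i-1}\|=\sigma_i$.*

*(b) $\|E_i\|\le2$, and $E_ix^j=E_jx^j$ for $1\le j\le i$.*

*(c) The matrices $E_i$ and $E_{i-1}$ differ only in row $g=g(i-1)$, and*

$$(E_iw_i)_g=(E_{i-1}w_{i-1})_g+\tau_i\beta\sigma_{i-1}/a_i.$$

*(d) $\|w_i-x^i\|\ge\sigma_i/20$.*

*(e) $a_1\cdots a_k\le18000^k$.*

*Proof.* Put $V_i=\operatorname{span}\{\mathbf 1,x^1,\dots,x^i\}$. For a positive probability vector $\pi\in\mathbb R^N$, let $\operatorname{dist}_\pi$ denote distance in the norm $v\mapsto\langle\pi,|v|\rangle$. This norm is at most $\|v\|$.

The rule maintains positive probability vectors $\pi_1,\dots,\pi_\mu$, initially equal to $\bar\pi=\mathbf 1/N$. Row $g$ of $E_i$ is the value of $\pi_g-\bar\pi$ after round $i$. The rule also maintains nonnegative vectors $\varphi_1,\dots,\varphi_\mu$, initially zero. We ensure that after round $i$,

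$$\operatorname{dist}_{\pi_{g(i)}}(w_i,V_i)\ge\sigma_i/20. \tag{13}$$

Note that $\sigma_i\le\sigma_{i-1}/64$ for every value of $a_i$. Round $i$ has three parts.

*Choice of a direction.* If $i$ is the first round of its stage, choose an index $\alpha$ that is good for $V_i$, and keep it throughout the stage. During the stage we scan $\xi_{\alpha,1},\xi_{\alpha,2},\dots$, resuming in each round after the index last accepted. If

$$\operatorname{dist}_{\pi_{g(i)}}(\xi_{\alpha,j},V_i)<\tfrac1{10},$$

we *skip* $j$ and add $|\xi_{\alpha,j}-v_j|$ to $\varphi_{g(i)}$, where $v_j\in V_i$ attains this distance. The first index not skipped is *accepted* and called $j_i$. We show below that fewer than $h$ indices are skipped in a stage, so the scan never passes $K$.

Round $0$ consists of this part alone and defines $w_0=\xi_{\alpha,j_0}$. It does not depend on the inputs, and (13) holds for $i=0$.

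*Choice of $w_i$, for $i\ge1$.* We take $w_i=w_{i-1}\pm\sigma_i\xi_{\alpha,j_i}$ and record the choice in $a_i$ as follows.

- In the first round of a stage, $a_i\le2NK$ is the position of $(\alpha,j_i,\pm)$ in a fixed list of all such triples.
- In other rounds, $a_i=2(j_i-j_{i-1})-1$ for the plus sign, and $a_i=2(j_i-j_{i-1})$ for the minus sign.

This gives (a). Let $\sigma^\pm$ and $w^\pm$ be the values of $\sigma_i$ and $w_i$ for the two signs. With $\pi=\pi_{g(i)}$, the triangle inequality gives

$$\operatorname{dist}_\pi(w^+,V_i)+\operatorname{dist}_\pi(w^-,V_i)\ge(\sigma^++\sigma^-)/10.$$

We can therefore choose the sign so that

$$\operatorname{dist}_{\pi_{g(i)}}(w_i,V_i)\ge\sigma_i/10. \tag{14}$$

*Change of one row, for $i\ge1$.* Now let $g=g(i-1)$ and $\pi=\pi_g$. By (13) for round $i-1$ and duality, there is $y\in\mathbb R^N$ with

$$|y|\le\pi,\qquad y\perp V_{i-1},\qquad\langle y,w_{i-1}\rangle\ge\sigma_{i-1}/20.$$

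Since $\|y\|_1\le1$, we have $\langle y,w_i\rangle\ge\sigma_{i-1}/40$. Replace $\pi_g$ by $\pi+\theta y$, where

$$\theta=\frac{\tau_i\beta\sigma_{i-1}/a_i-\langle\pi-\bar\pi,w_i-w_{i-1}\rangle}{\langle y,w_i\rangle}.$$

This gives (c). The second term of the numerator has absolute value at most $2\sigma_i<\beta\sigma_{i-1}/a_i$. Hence $\theta$ has sign $\tau_i$, and $|\theta|\le80\beta=\theta_0$. Choose $\tau_i$ so that

$$\theta\,\big\langle y,\ \theta_0^{-2}\ln(N\pi)+\varphi_g\big\rangle\le0. \tag{15}$$

Because $y\perp\mathbf 1$ and $\theta_0\le\frac12$, the new $\pi_g$ is a probability vector that is at least $\pi/2$ componentwise. Thus (14) implies (13), and (13) implies (d). Property (b) holds because each row is a difference of probability vectors and $y\perp V_{i-1}$.

*The number of skipped indices.* Fix a stage $g$, and define

$$\mathrm{KL}(\pi)=\langle\pi,\ln(N\pi)\rangle\ge0,\qquad\Phi=\theta_0^{-2}\,\mathrm{KL}(\pi_g)+\langle\pi_g,\varphi_g\rangle.$$

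At the start of the stage, $\Phi=0$. Each skip increases $\Phi$ by less than $1/10$. From $\ln(1+x)\le x$, $y\perp\mathbf 1$ and $|y|\le\pi$ we obtain

$$\mathrm{KL}(\pi+\theta y)\le\mathrm{KL}(\pi)+\theta\langle y,\ln(N\pi)\rangle+\theta^2.$$

By (15), each change of $\pi_g$ therefore increases $\Phi$ by at most $1$.

Suppose that an $h$-th skip occurs in the stage, in round $i$. At that moment

$$\Phi\le r+h/10=41r<h/8.$$

Let $T$ be the set of components where $\varphi_g<h/4$. Markov's inequality gives $\pi_g(T)\ge\frac12$. Lemma 3.1, with $W=V_i$, gives $|T|<s$. The entropy of $\pi_g$ is at most $\ln2+\pi_g(T)\ln s+(1-\pi_g(T))\ln N$, so

$$\mathrm{KL}(\pi_g)\ge\tfrac12\ln(N/s)-\ln2=\tfrac t2\ln2>t/3.$$

But $\mathrm{KL}(\pi_g)\le41r\theta_0^2=41t/144<t/3$, a contradiction. The rule is therefore well defined.

It remains to prove (e). By (9), the $a_i$ of the $\mu-1$ rounds that open a new stage have product at most $n^{2(\mu-1)}\le e^{2k}$. The other $a_i$ have sum at most $2K\mu\le2406k$. Pad them with ones to obtain $k$ numbers. The inequality of means then bounds their product by $2407^k$, and $2407e^2<18000$. ∎

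**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $m,k\ge1$, $n\ge10^4k$ and $\ell,\eta>0$ with $\ell\eta\le1$. Then there are $\Omega$, $z^0$ and $M_0$ such that, for every method, some linear map $F$ with $(\Omega,z^0,M_0,F)\in\mathcal P(m,n,\ell,\eta)$ satisfies*

$$\operatorname{dist}(z^k,Z)\ge\left(c\,\ell\eta\rho_k\sqrt{\frac{\ln(n/k)}{\ln n}}\right)^k\operatorname{dist}(z^0,Z).$$

*The set $\Omega$ is the graph of a nonexpansive map, and $Z$ is a single point.*

*Proof.* By rescaling $F$ and $M_0$, we may assume that $\ell=2$ and $\eta\le\frac12$.

*The feasible set.* Let $\Gamma\subseteq\mathbb R^\mu\times\mathbb R^N$ consist of the pairs

$$(u,w)=\big(\tfrac\eta2E_kw_k,\ w_k\big)$$

produced by Lemma 3.2 from all possible input sequences. We claim that

$$\|w-w'\|\le\|u-u'\|\qquad\text{for all }(u,w),(u',w')\in\Gamma. \tag{16}$$

If the two runs have the same pairs $(a_i,\tau_i)$ for all $i$, then $w=w'$ by (a). Otherwise let $i$ be the first round in which the pairs differ. Assume that $a_i\le a_i'$, so that $\sigma_i'\le\sigma_i$. We have $w_{i-1}=w_{i-1}'$ and $\sum_{j\ge i}\sigma_j\le2\sigma_i$, and likewise for the second run. Hence

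$$\|w-w'\|\le4\sigma_i.$$

Let $g=g(i-1)$. Row $g$ starts at zero and changes in consecutive rounds. By (c), the number $(E_{i-1}w_{i-1})_g$ is thus determined by the pairs $(a_j,\tau_j)$ with $j<i$, so it is the same in both runs. Using (c) once more,

$$\tfrac\eta2\big|(E_iw_i)_g-(E_i'w_i')_g\big|=\frac{\eta\beta\sigma_{i-1}}2\left|\frac{\tau_i}{a_i}-\frac{\tau_i'}{a_i'}\right|\ge\frac{\eta\beta\sigma_{i-1}}{4a_i^2}=8\sigma_i.$$

For $j>i$, properties (a)–(c) give

$$|(E_jw_j)_g-(E_{j-1}w_{j-1})_g|\le\max\{\beta\sigma_{j-1},2\sigma_j\}\le\sigma_{j-1}.$$

Therefore $|u_g-\frac\eta2(E_iw_i)_g|\le\sigma_i$, and the same bound holds for the second run. It follows that $|u_g-u_g'|\ge6\sigma_i$, which proves (16).

Every $(u,w)\in\Gamma$ has $\|w\|\le2$ and $\|u\|\le1$. So (16) remains true after the point $(3e_1,0)$ is added to $\Gamma$. The enlarged set is the graph of a nonexpansive map on a subset of $\mathbb R^\mu$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15]. Extending each component, we obtain a nonexpansive map $G:\mathbb R^\mu\to\mathbb R^N$.

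Write $z=(u,w,\tilde w)\in\mathbb R^\mu\times\mathbb R^N\times\mathbb R^{n-\mu-N}$, which is possible by (9). Define

$$\Omega=\{(u,G(u),0):u\in\mathbb R^\mu\},\qquad z^0=(3e_1,0,0),\qquad M_0z=(u,0)\in\mathbb R^\mu\times\mathbb R^{m-\mu}.$$

These data do not depend on the method.

*The map.* Give the method the value $(3e_1,0)$ at $z^0$. When it produces $z^i=(u^i,x^i,\tilde w^i)$, pass $x^i$ to the rule of Lemma 3.2 and return the value $(u^i-\frac\eta2E_ix^i,0)$. After round $k$, define

$$F(u,w,\tilde w)=\big(u-\tfrac\eta2E_kw,\ 0\big).$$

By (b), all the values returned are values of $F$, and $\|F'-M_0\|\le\eta$. The method is deterministic, so on $F$ it produces exactly $z^1,\dots,z^k$.

The point $z^*=(u^*,w_k,0)$, with $u^*=\frac\eta2E_kw_k$, belongs to $\Omega$ and is a zero of $F$. For $z\in\Omega$, nonexpansiveness of $G$ gives $\|z-z^*\|=\|u-u^*\|$ and

$$\|F(z)\|\ge(1-\eta)\|u-u^*\|\ge\tfrac12\|z-z^*\|.$$

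Thus $Z=\{z^*\}$, and the error bound holds on all of $\Omega$ with $\ell=2$.

Finally, $2\le\|z^0-z^*\|\le4$. By (d), (e) and (12),

$$\frac{\|z^k-z^*\|}{\|z^0-z^*\|}\ge\frac{\sigma_k}{80}\ge\left(\frac{\eta\beta}{80\cdot32\cdot18000^2}\right)^k.$$

Since $\beta=\sqrt{t/r}/960$, the assertion follows from (10). ∎

The map $F$ is linear, so the construction can be scaled to put $z^0$ arbitrarily close to the solution.

**Corollary 3.4.** *Let $\mathcal E_k$ be the infimum over all methods of the supremum of $\operatorname{dist}(z^k,Z)/\operatorname{dist}(z^0,Z)$ over $\mathcal P(m,n,\ell,\eta)$. If $0<\ell\eta\le1/80$, $0<\delta<1$ and $1\le k\le\min\{n/10^4,n^{1-\delta}\}$, then*

$$c\sqrt\delta\;\ell\eta\,\min\Big\{1,\sqrt{\frac{m\ln n}k}\Big\}\ \le\ \mathcal E_k^{1/k}\ \le\ 20\,\ell\eta\,\min\Big\{1,\sqrt{\frac{m\ln n}k}\Big\}.$$

*Algorithm 1 with $\kappa=1/(4\ell)$ achieves the upper bound without knowing $k$ or $\eta$.*

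*Proof.* For the lower bound, apply Theorem 3.3 and use $\ln(n/k)\ge\delta\ln n$. For the upper bound, apply Theorem 2.3 with $L=0$ and $\varepsilon_0$ sufficiently large. ∎

Some restriction on $k$ is necessary, because $n+1$ values determine an affine map.

## 4. Examples

Both examples have polyhedral feasible sets. The first adapts the classical resisting oracle [16] to the maximum norm. It shows that, for square systems and $k$ up to order $\sqrt n$, the lower bound needs no constraints.

**Example 4.1.** Let $m=n\ge(k+1)(k+2)/2$, $\Omega=\mathbb R^n$, $M_0=I$, $z^0=0$ and $0<\eta\le\frac12$. Fix disjoint index sets $I_0,\dots,I_k$ with $|I_i|=i+1$, and let $y_0$ be the coordinate vector supported on $I_0$. When a method produces $z^i$, choose $y_i$ supported on $I_i$, orthogonal to $z^1,\dots,z^i$, with $\|y_i\|_1=1$. Put $b_i=\operatorname{sign}y_i$ and

$$F(z)=z-b_0-\eta\sum_{i=1}^k\langle y_{i-1},z\rangle b_i.$$

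At $z^j$ the terms with $i>j$ vanish, so each value can be supplied when it is requested. The $b_i$ have disjoint supports, so $\|F'-I\|\le\eta$ and the error bound holds with $\ell=2$. The solution is $z^*=\sum_{i=0}^k\eta^ib_i$, and

$$\|z^k-z^*\|\ge|\langle y_k,z^k-z^*\rangle|=\eta^k\|z^0-z^*\|.$$

The second example concerns the method of [13], with no structural restriction on its matrices.

**Example 4.2.** Let $m=1$, $\ell=3$, $\kappa\le1/12$ and $\eta=(n-1)^{-1/2}<\kappa$. Take any inner product on $\mathbb R^{1\times n}$. Its least change secant update has the form

$$M_+=M+\big(F(z+d)-F(z)-Md\big)\frac{(Hd)^T}{d^THd}$$

with $H$ symmetric positive definite. We construct a problem in $\mathcal P(1,n,3,\eta)$ on which this update, combined with (2), stalls at a point that is not a solution.

Let $H_{ii}$ be the smallest diagonal entry of $H$. Averaging over signs gives a vector $v$ with $v_i=0$, all other entries $\pm1$, and $v^THv\ge(n-1)H_{ii}$. Put

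$$\lambda=\frac{e_i^THv}{v^THv},\qquad u=e_i-\lambda v,\qquad\vartheta=\Big(\frac{u^THu}{v^THv}\Big)^{1/2}.$$

Then $u^THv=0$, $|\lambda|\le\eta$, $0<\vartheta\le\eta$ and $\|xu+yv\|=\max\{|x|,|y-\lambda x|\}$.

Let $b=\kappa-\eta>0$, and let $F$ be any affine function with $F(xu+yv)=x+y/2+b$. Take

$$\Omega=\{xu+yv:y\ge0,\ x+y\ge0\},\qquad z^0=u+\vartheta v,\qquad M_0=F'-\eta e_i^T.$$

To check the error bound, let $z=xu+yv\in\Omega$. If $y\ge2b$, then $z-F(z)u\in Z$. If $y<2b$, then $F(z)\ge b-y/2>0$. In that case, moving to the solution $2b(v-u)$ changes each of $x$ and $y$ by at most $2F(z)$. In both cases $\operatorname{dist}(z,Z)\le3|F(z)|$.

Let $(d,\gamma)$ be feasible for (2) at $z^0$, with $d=xu+yv$. Then $x\ge-\gamma$ and $y\ge-\vartheta$, so

$$\kappa\gamma\ge F(z^0)+M_0d\ge1+b-(1-\eta)\gamma.$$

Thus $\gamma\ge1$, with equality only for $d=-z^0$. The pair $(-z^0,1)$ is feasible, so $z^1=0$. The update gives

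$$M_1u=1-\frac\eta2,\qquad M_1v=\frac12+\frac\eta{2\vartheta}\ge1.$$

Hence $M_1$ is positive on both generators $u$ and $v-u$ of the cone $\Omega$. The only solution of (2) at $z^1$ is $(d,\gamma)=(0,b/\kappa)$, and a zero step leaves the matrix unchanged. Therefore $z^k=0$ and $F(z^k)=b>0$ for all $k\ge1$.

For $m=1$ and the Frobenius norm, the proof of [13, Theorem 2.5] covers initial errors up to $\kappa/(4\sqrt n)$. For fixed $\kappa$, the example shows that no inner product improves the order $n^{-1/2}$ of this guarantee. Algorithm 1 tolerates errors up to $\kappa/20$ on the same class.

## 5. Final remarks

For affine problems on closed sets with a global error bound, and in the range of Corollary 3.4, the best deterministic reduction factor per function value has order $\ell\eta\min\{1,\sqrt{m\ln n/k}\}$. Two changes to the method of [13] reach this order: a sum replaces the maximum in the subproblem, and a $p$-norm divergence replaces the inner product in the update.

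The results count function values in exact arithmetic, and they assume that (3) is solved globally. The hard problem depends on $k$, and we have not tried to optimize the constants. Theorem 3.3 makes no claim about randomized methods, or about the smaller class of convex feasible sets. For convex sets, we have shown the upper bound to be of optimal order only in the case of Example 4.1. When $k$ is close to $n/10^4$, our bounds on the factor per step differ by a factor of order $\sqrt{\ln n/\ln(n/k)}$.
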